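\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[comma,authoryear,round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[titletoc,title]{appendix}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{obs}{Observation}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{Neutrality and simple dominance of random assignment rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study random rules for assigning distinct indivisible objects, at most one per agent and without transfers. Such a rule is \textit{simply strategy-proof} if it is a lottery over obviously strategy-proof mechanisms that call each agent at most once. In the model without outside options, we show that a random rule is neutral, ex post efficient, and pairwise responsive if and only if it is a lottery over sequential dictatorships in which the next dictator depends only on who has already chosen and who envies whom among them. Hence, in this model, every group strategy-proof and Pareto efficient rule becomes simply strategy-proof when the objects are relabeled uniformly at random, however unequally it treats the agents. Lotteries over serial dictatorships do not suffice for this, and the conclusion fails with outside options. For top trading cycles with random priorities, we obtain a classification that holds in both models. With at least three agents and three objects, exchangeability of priorities within $k$ categories of objects guarantees simple strategy-proofness if and only if $k=1$, and obvious strategy-proofness if and only if $k\le 2$.
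\end{abstract}

\section{Introduction}

In an \textit{assignment problem}, a designer distributes distinct indivisible objects, such as apartments or offices, among agents who each need at most one. Money cannot be used, so the allocation must be based on the rankings that the agents report. A rule is \textit{strategy-proof} if no agent can gain from a false report, and \textit{group strategy-proof} if no group can.

The group strategy-proof and Pareto efficient rules form a large family. It contains the \textit{fixed priority top trading cycles (FPTTC) rules}, in which each object has a priority ranking of the agents and the agents trade their priorities. It also contains the hierarchical exchange rules of \citet{papai} and the trading cycles rules of \citet{pu17}. Their incentive properties can, however, be hard for a participant to recognize.

Three successively stronger standards describe when these properties are easy to recognize. \textit{Obvious strategy-proofness (OSP)} \citep{li} spares an agent from reasoning contingently about the others. \textit{Strong obvious strategy-proofness (SOSP)} \citep{pt23} also spares her from planning her own later moves. \textit{Simple strategy-proofness} \citep{mandal} requires an OSP mechanism in which nobody moves twice.

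Few FPTTC rules meet these standards. OSP fails as soon as three agents own objects at the same time \citep{mr22a,mr22b}. \citet{mandal} shows that SOSP and simple strategy-proofness coincide for FPTTC rules and leave only serial dictatorships, apart from some freedom over the last two objects when there are no outside options.

\subsection{Our motivation and contribution}

These results concern deterministic rules, whereas priorities are often drawn by lottery. A lottery over complicated rules may have a simple implementation. The classical instance is top trading cycles from uniformly random endowments, which has the same outcome distribution as uniformly random serial dictatorship \citep{knuth,as}. \citet{bade} extends this equivalence to every group strategy-proof and Pareto efficient rule whose roles are assigned to the agents uniformly at random. That randomization erases all differences among the agents, which are what priorities are meant to express. We therefore ask: \textit{Must a designer give up unequal treatment of the agents to make trading simple, or only the link between particular agents and particular objects?}

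Without outside options, giving up the link is enough. Call a random rule \textit{neutral} if the names of the objects play no role in it. Our main result (Theorem \ref{thm main}) characterizes, in this model, the random rules that are neutral, ex post efficient, and \textit{pairwise responsive}. The last property is satisfied by every lottery over group strategy-proof rules. The rules with these three properties are exactly the lotteries over \textit{envy-adapted dictatorships}. In such a dictatorship the agents choose one at a time, and the next chooser is determined by the set of earlier choosers and the envy among them.

Consequently, without outside options, any group strategy-proof and Pareto efficient rule becomes simply strategy-proof when the objects are relabeled uniformly at random (Corollary \ref{cor main}). The equivalence is exact. It holds at every preference profile and for any numbers of agents and objects, and it concerns the joint distribution of all assignments.

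The theorem is a probabilistic counterpart of the result of \citet{svensson} that deterministic, neutral, group strategy-proof rules are serial dictatorships. The literal extension of that result is false, even under efficiency: random relabeling need not produce a lottery over serial dictatorships (Example \ref{ex serial}). We also show that none of the three properties can be dropped, and that with outside options random relabeling need not even produce an SOSP-implementable rule (Proposition \ref{prop outside}).

FPTTC rules have more structure, and for them we cover both models. Suppose that the objects are divided into $k$ categories and that priorities are random and exchangeable within each category. We show that the resulting rule is an explicit lottery over trading rules with one owner per category (Theorem \ref{thm pool}). One category thus yields simple strategy-proofness, and two yield OSP. With at least three agents and three objects, neither bound can be raised (Theorem \ref{thm categories}). In particular, if the objects draw their priorities independently from one common distribution, then the random FPTTC rule is simply strategy-proof, whatever that distribution is.

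\subsection{Additional related literature}

The closest axiomatic result is due to \citet{basteck}. He shows that ex post efficiency, pairwise responsiveness, and equal treatment of equals characterize uniformly random serial dictatorship, even with outside options and multiple copies of objects. We keep his first two axioms and replace the third by neutrality. \citet{pt26} characterize the same rule by OSP, efficiency, and symmetry, and \citet{mno} weaken symmetry to equal treatment of equals. The latter paper also uses mixed differences over adjacent swaps of preferences, a device that appears in our Lemma \ref{lem key}. In these two papers simplicity is an assumption, while here it is a conclusion.

Pairwise responsiveness goes back to the random dictatorship theorem of \citet{gibbard}. \citet{ahm} give a Svensson-type characterization of random rules under an efficiency requirement stronger than ex post efficiency. \citet{pu22} extend Svensson's deterministic theorem to outside options. The study of OSP for FPTTC rules with general priorities begins with \citet{troyan}.

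Theorem \ref{thm pool} is close to the equivalence theorems of \citet{su}, \citet{ps}, and \citet{carroll}. \citet{ps} treat independent uniformly random priorities. If the priority rankings are viewed as additional traders, then our randomization resembles the randomization within groups of traders in the other two papers. Our proof, an induction on the first cycles, follows the approach of this literature.

\subsection{Organization of the paper}

Section \ref{sec prelim} sets out the model, and Section \ref{sec ead} defines envy-adapted dictatorships. Section \ref{sec main} contains the main theorem and shows its limits. Section \ref{sec fpttc} treats random FPTTC rules. The longer proofs are in the Appendix.

\section{Preliminaries}\label{sec prelim}

\subsection{Basic notions and notations}

There is a set $N$ of $n\ge1$ agents, a set $A$ of $m\ge1$ objects, and an outside option $a_0$. Elements of $A\cup\{a_0\}$ are called \textit{options}. An \textbf{\textit{allocation}} is a map $\mu:N\to A\cup\{a_0\}$ that gives each object to at most one agent.

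Agent $i$ has a strict preference $P_i$ over the options, with weak part $R_i$ and top option $\tau(P_i)$. We write $U(P_i,x)=\{y\mid y\,P_i\,x\}$, and we display a preference by listing options from best to worst. A profile is denoted by $P=(P_i)_{i\in N}$, and its restriction to $S\subseteq N$ by $P_S$. An allocation is \textbf{\textit{Pareto efficient}} at $P$ if no other allocation is weakly preferred by every agent.

\subsection{Types of domains}

The \textbf{\textit{unrestricted domain}} $\mathbb{L}^n(A\cup\{a_0\})$ consists of all profiles. This is the model with outside options. The \textbf{\textit{restricted domain}} $\mathbb{L}^n(A)$ consists of the profiles at which everybody ranks $a_0$ last. This is the model without outside options, in which some agents still receive $a_0$ when $n>m$.

\subsection{Assignment rules and their properties}

A \textbf{\textit{rule}} $f$ maps each profile of the domain to an allocation, and $f_i(P)$ is the assignment of agent $i$. The rule is Pareto efficient if it always selects a Pareto efficient allocation. It is \textbf{\textit{strategy-proof}} if $f_i(P)\,R_i\,f_i(P_i',P_{-i})$ for all $i$, $P$, and $P'_i$. It is \textbf{\textit{non-bossy}} if a change of report that preserves the agent's own assignment preserves the whole allocation. It is \textbf{\textit{group strategy-proof}} if no group has a joint misreport that weakly benefits all its members and strictly benefits one. On both domains, this is equivalent to strategy-proofness together with non-bossiness \citep{papai}.\footnote{The standard argument is unaffected by outside options. Suppose a group weakly gains by moving from $P$ to $P'$. Let $P_i''$ be $P_i$ with $f_i(P')$ raised to the top, and switch the members to $P''_i$ one at a time. By strategy-proofness and non-bossiness the allocation never changes, whether we start from $P$ or from $P'$. Hence $f(P)=f(P')$.}

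A \textbf{\textit{mechanism}} is a finite rooted tree whose leaves carry allocations. Every other node belongs to an agent, and its outgoing edges partition those of her preferences that are consistent with her earlier moves. Each profile traces a path to a leaf, so the mechanism implements a rule $f$.

\begin{definition}
A mechanism is \textbf{\textit{OSP}} if $f_i(P)\,R_i\,f_i(\tilde P)$ whenever $P$ and $\tilde P$ pass through a node of agent $i$ and leave it by different edges. It is \textbf{\textit{SOSP}} if, in the same situation, $f_i(P')\,R_i\,f_i(\tilde P)$ for every $P'$ that passes through that node and leaves it by the same edge as $P$. It is \textbf{\textit{simple}} if no agent moves twice on a path.

A rule is \textbf{\textit{OSP-implementable}}, \textbf{\textit{SOSP-implementable}}, or \textbf{\textit{simply strategy-proof}} if it is implemented by an OSP, an SOSP, or a simple OSP mechanism, respectively.
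\end{definition}

Simple strategy-proofness implies SOSP-implementability \citep[Proposition 6.1]{mandal}, which implies OSP-implementability. All three properties are preserved when the agents' sets of preferences are restricted.

A \textbf{\textit{priority structure}} ${\succ}=(\succ_a)_{a\in A}$ gives each object a strict ranking of the agents. The \textbf{\textit{FPTTC rule}} $T^\succ$ repeats the following step until no agent remains. Each remaining object is owned by the remaining agent it ranks highest. An agent who prefers $a_0$ to all remaining objects leaves with $a_0$. Every other agent points to the owner of her favorite remaining object, and the agents on cycles leave with their favorite objects. We use the following known results for our negative statements.

\begin{theorem}[\citealp{mr22a,mr22b,mandal}]\label{thm known}
\leavevmode
\begin{enumerate}[(a)]
\item On either domain, $T^\succ$ is OSP-implementable if and only if there are at most two owners at every step at every profile.
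\item On $\mathbb{L}^n(A)$, $T^\succ$ is SOSP-implementable if and only if, at every profile, there is a single owner at every step at which more than two objects remain.
\end{enumerate}
\end{theorem}

\subsection{Random rules and their properties}

A \textbf{\textit{random rule}} $\varphi$ maps each profile to a probability distribution over allocations. We write $\varphi_\mu(P)$ for the probability of $\mu$ at $P$. We say that $\varphi$ is a \textbf{\textit{lottery over}} a class of rules if it is obtained by drawing a rule from that class, independently of the profile, and applying it.

A random rule is simply strategy-proof, SOSP-implementable, or OSP-implementable if it is a lottery over rules with the corresponding property. The designer can then draw a mechanism publicly before play, and the incentive property holds for every draw.

A permutation $\rho$ of $A$, extended by $\rho(a_0)=a_0$, acts on profiles and allocations by renaming the objects. We denote the results by $\rho P$ and $\rho\mu$.

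\begin{definition}
A random rule $\varphi$ is
\begin{enumerate}[(i)]
\item \textbf{\textit{neutral}} if $\varphi_{\rho\mu}(\rho P)=\varphi_\mu(P)$ for all $\rho$, $\mu$, and $P$;
\item \textbf{\textit{ex post efficient}} if $\varphi_\mu(P)>0$ only when $\mu$ is Pareto efficient at $P$;
\item \textbf{\textit{pairwise responsive}} if $\varphi_\mu(P)$ is unchanged when, within the domain, an agent $i$ swaps two adjacent options in $P_i$, neither of which is $\mu(i)$.
\end{enumerate}
\end{definition}

By repeated swaps, pairwise responsiveness says that $\varphi_\mu(P)$ depends on $P$ only through the sets $U(P_i,\mu(i))$, $i\in N$.

\begin{remark}\label{rem responsive}
Every lottery over group strategy-proof rules is pairwise responsive. If an adjacent swap changes an agent's assignment under a strategy-proof rule, then her old and new assignments are the two swapped options. If it does not change her assignment, then non-bossiness preserves the allocation. So each group strategy-proof rule is pairwise responsive, and the property is preserved by mixing.
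\end{remark}

\begin{definition}
The \textbf{\textit{neutralization}} $\bar f$ of a rule $f$ is the random rule that draws a permutation $\rho$ of $A$ uniformly and selects $\rho^{-1}f(\rho P)$ at $P$.
\end{definition}

The random rule $\bar f$ is neutral, and the agents keep their roles in it. For instance, an agent who initially owns half of the objects under $f$ still owns half of them after each draw.

\section{Envy-adapted dictatorships}\label{sec ead}

We first illustrate the rules that appear in the main theorem.

\begin{example}
There are four agents and four objects $a,b,c,d$. Agent $1$ takes her favorite object, and agent $2$ takes her favorite among the rest. If agent $2$ would have preferred the object of agent $1$, then agent $3$ chooses before agent $4$. Otherwise agent $4$ chooses before agent $3$.

If everybody ranks $abcd$, then agents $1,2,3,4$ receive $(a,b,c,d)$. If agent $2$ ranks $bacd$ instead, they receive $(a,b,d,c)$. So the rule is bossy, although each agent faces the same decision as in a serial dictatorship. \hfill$\Diamond$
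\end{example}

An \textbf{\textit{envy graph}} on $S\subseteq N$ is a set $E$ of ordered pairs, or \textit{arcs}, of distinct agents in $S$. We read $(i,j)\in E$ as ``$i$ envies $j$''. The envy graph of an injection $\nu:S\to A$ at $P_S$ is
\[
E(P_S,\nu)=\{(i,j)\in S\times S\mid \nu(j)\,P_i\,\nu(i)\}.
\]
Let $r=\min\{n,m\}$. A \textbf{\textit{calling function}} $\sigma$ specifies an agent $\sigma(S,E)\in N\setminus S$ for every $S$ with $|S|<r$ and every envy graph $E$ on $S$.

\begin{definition}
On $\mathbb{L}^n(A)$, the \textbf{\textit{envy-adapted dictatorship}} with calling function $\sigma$ runs for $r$ steps. Suppose that, at the start of a step, the agents in $S$ have chosen and $\nu:S\to A$ records their choices. Then agent $\sigma(S,E(P_S,\nu))$ receives her favorite object in $A\setminus\nu(S)$. Agents who are never called receive $a_0$.
\end{definition}

A \textbf{\textit{serial dictatorship}} is the special case in which the order of the agents is fixed.

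\begin{remark}\label{rem simple}
Every envy-adapted dictatorship is simply strategy-proof. When an agent is called, she names her favorite remaining object, receives it, and says which of the earlier choices she prefers to it. She is not called again, and no other answer could give her a better object. The second part of her answer does not affect her own assignment, so answering it truthfully is only weakly optimal.
\end{remark}

\section{Simple strategy-proofness of neutral random rules}\label{sec main}

\subsection{Results on the restricted domain $\mathbb{L}^n(A)$}

\begin{theorem}\label{thm main}
On the domain $\mathbb{L}^n(A)$, a random rule is neutral, ex post efficient, and pairwise responsive if and only if it is a lottery over envy-adapted dictatorships. In particular, every such random rule is simply strategy-proof.
\end{theorem}

The proof is in Appendix \ref{app main}, and it builds the order of dictators from last to first. Under the three axioms, the probability of an efficient allocation depends only on which agents receive objects and on the envy graph among them. The main step splits this probability into nonnegative parts, one for each agent who could have chosen last. Removing that agent gives a problem of the same form with fewer choosers.

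Since group strategy-proofness and Pareto efficiency survive a renaming of the objects, Remark \ref{rem responsive} gives the following corollary.

\begin{corollary}\label{cor main}
On the domain $\mathbb{L}^n(A)$, every neutral lottery over group strategy-proof and Pareto efficient rules is simply strategy-proof. In particular, $\bar f$ is simply strategy-proof for every group strategy-proof and Pareto efficient rule $f$.
\end{corollary}

The next example shows that the dependence on envy is needed, even though the rules being averaged are non-bossy.

\begin{example}\label{ex serial}
Let $n=m=4$ and fix an object $a^*$. Under the rule $f$, agents $1$ and $2$ receive their top objects if these differ. If they have the same top object, then agent $1$ gets it when it is $a^*$, agent $2$ gets it otherwise, and the loser gets her second choice. Next, agent $3$ chooses before agent $4$ if agent $1$ has received $a^*$, and after agent $4$ otherwise.

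The first stage is a two-agent FPTTC rule, and the order in the second stage depends only on its outcome. So $f$ is strategy-proof and non-bossy. It is Pareto efficient because each of its outcomes is the outcome of some serial dictatorship. Under $\bar f$, the object $a^*$ is uniformly random.

If everybody ranks $abcd$, then agent $1$ receives $a^*$ exactly when $a^*\in\{a,b\}$. So agent $3$ receives $c$ with probability $1/2$. If agent $2$ ranks $bacd$ instead, then agent $1$ receives $a^*$ only when $a^*=a$, and agent $3$ receives $c$ with probability $1/4$.

Suppose $\bar f$ were a lottery over serial dictatorships. By the first profile, agents $1$ and $2$ would hold the first two positions in every order used, and agent $3$ would be third with probability $1/2$. She would then receive $c$ with probability $1/2$ at the second profile too, a contradiction. \hfill$\Diamond$
\end{example}

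None of the three axioms can be dropped, even for lotteries over strategy-proof rules. For neutrality, take an FPTTC rule with three initial owners and apply Theorem \ref{thm known}(a). The next two examples deal with the other axioms.

\begin{example}[Pairwise responsiveness]
Let $n=m=4$. Agent $1$ receives her top object. Her second, third, and fourth objects become the endowments of agents $2$, $3$, and $4$, who trade them by top trading cycles. This rule is neutral, Pareto efficient, and strategy-proof. Fix $P_1$, and let the others rank $\tau(P_1)$ below all other objects. We obtain an FPTTC rule with three owners, so the rule is not OSP-implementable. \hfill$\Diamond$
\end{example}

For efficiency, we use a fact that is essentially contained in the description of SOSP mechanisms by \citet{pt23}. Appendix \ref{app outside} gives a short proof.

\begin{obs}\label{obs first}
Let $\Omega=A$ on the restricted domain and $\Omega=A\cup\{a_0\}$ on the unrestricted domain, and suppose $|\Omega|\ge3$. If $f$ is SOSP-implementable and the range of each $f_i$ is $\Omega$, then some agent receives her top option at every profile.
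\end{obs}

\begin{example}[Ex post efficiency]
Let $n=m=3$, and let $\varphi$ be agent-proposing deferred acceptance \citep{gs} with independent uniformly random priorities. This is a neutral lottery over strategy-proof rules. It is also pairwise responsive. Indeed, an allocation is the deferred acceptance outcome if and only if it is stable and has no stable improvement cycle \citep{ee}, and both conditions depend on preferences only through the sets $U(P_i,\mu(i))$.\footnote{An allocation is stable if no agent prefers an object that is unassigned or held by an agent of lower priority. A stable improvement cycle is a cycle of agents, each of whom has the highest priority for the next agent's object among those who prefer it to their own.}

Suppose $\varphi$ is a lottery over SOSP-implementable rules, and let $g$ be one that has positive probability. Then $g$ always assigns all objects, and it gives everybody her top object when the three tops differ. By Observation \ref{obs first}, some agent $i$ always receives her top object. Suppose the other two agents disagree about the two remaining objects. Each would get her preferred one if both ranked it first. By strategy-proofness this remains so as they switch, one at a time, to their actual preferences. Hence $g$ is Pareto efficient.

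But $\varphi$ is not ex post efficient. As in \citet{roth}, take $1\succ_a3\succ_a2$, $2\succ_b1\succ_b3$, and the profile $(bac,abc,abc)$. Deferred acceptance selects $(a,b,c)$, which is dominated by $(b,a,c)$. So $\varphi$ is not SOSP-implementable. \hfill$\Diamond$
\end{example}

\subsection{Results on the unrestricted domain $\mathbb{L}^n(A\cup\{a_0\})$}

The restriction on the domain in Theorem \ref{thm main} and Corollary \ref{cor main} cannot be removed.

\begin{proposition}\label{prop outside}
Let $n=3$ and $m=2$. On the domain $\mathbb{L}^n(A\cup\{a_0\})$, there is a group strategy-proof and Pareto efficient rule whose neutralization is not SOSP-implementable.
\end{proposition}

The proof is in Appendix \ref{app outside}. The rule has a broker in the sense of \citet{pu17}, whose choice between an object and the outside option decides a contest between the other two agents. Relabeling the objects does not remove this influence, because the outside option keeps its identity.

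\section{Simple dominance of random FPTTC rules}\label{sec fpttc}

For FPTTC rules we can allow outside options, relax neutrality, and describe the equivalent mechanism explicitly. We begin with an example.

\begin{example}
There are four agents and four objects, and no outside options. The four priority rankings
\[
\alpha=1234,\qquad \beta=1432,\qquad \gamma=2341,\qquad \delta=3421
\]
are attached to the objects uniformly at random. Each of the $24$ resulting FPTTC rules has three initial owners, so none is OSP-implementable.

Now put the four rankings in a uniformly random queue. Each ranking in turn nominates its highest agent among those who have not yet chosen, and she takes her favorite remaining object. The queue $(\alpha,\beta,\gamma,\delta)$ gives the order $(1,4,2,3)$, and the queue $(\beta,\alpha,\gamma,\delta)$ gives $(1,2,3,4)$. By Theorem \ref{thm pool} below, this lottery over serial dictatorships equals the lottery over the $24$ FPTTC rules. \hfill$\Diamond$
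\end{example}

Fix a partition of $A$ into nonempty \textbf{\textit{categories}} $A_1,\dots,A_k$, and number the objects of $A_c$ as $a_{c,1},a_{c,2},\dots$. A distribution $\pi$ over priority structures is \textbf{\textit{exchangeable within categories}} if it is unchanged when the priorities of two objects in the same category are interchanged. Priorities may be correlated across objects and may favor some agents in any way.

\begin{definition}
The \textbf{\textit{pooled rule}} $Q^\succ$ proceeds like $T^\succ$, with one change in ownership. If $t<|A_c|$ objects of $A_c$ have been assigned so far, then all remaining objects of $A_c$ are owned by the remaining agent who ranks highest in $\succ_{a_{c,t+1}}$.
\end{definition}

So the priorities of a category form a queue, and the first one is discarded each time an object of that category is assigned. Let $T^\pi$ and $Q^\pi$ be the random rules that draw $\succ$ from $\pi$ and apply $T^\succ$ and $Q^\succ$, respectively.

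\begin{theorem}\label{thm pool}
On either domain, if $\pi$ is exchangeable within categories, then $T^\pi=Q^\pi$.
\end{theorem}

The proof is in Appendix \ref{app pool}. A pooled rule never has more than $k$ owners, and this leads to the following classification.

\begin{theorem}\label{thm categories}
Let $n,m\ge3$, and fix a partition of $A$ into $k$ categories. On either domain, the following hold.
\begin{enumerate}[(a)]
\item $T^\pi$ is simply strategy-proof for every $\pi$ that is exchangeable within categories if and only if $k=1$. The same is true for SOSP-implementability.
\item $T^\pi$ is OSP-implementable for every $\pi$ that is exchangeable within categories if and only if $k\le2$.
\end{enumerate}
The ``if'' parts hold for all $n$ and $m$.
\end{theorem}

The proof is in Appendix \ref{app categories}. Taking $k=1$ in the last two theorems gives the following corollary.

\begin{corollary}
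Suppose the objects draw their priorities independently from a common distribution. Then the random FPTTC rule is simply strategy-proof on both domains, and on $\mathbb{L}^n(A)$ it is a lottery over serial dictatorships.
\end{corollary}

\begin{appendices}

\section{Some additional notations}

In this appendix and the next, the domain is $\mathbb{L}^n(A)$ and $S$ denotes a set of at most $m$ agents. We abbreviate $S\setminus\{j\}$ and $S\cup\{j\}$ by $S-j$ and $S+j$.

Let $E$ be an envy graph on $S$. We write $\Lambda(E)$ for the set of agents in $S$ whom nobody envies. An agent is \textit{last} in $E$ if she envies every other agent of $S$. For $j\in S$, $E-j$ is the graph induced on $S-j$. For $j\notin S$, $E\oplus j$ is the graph $E\cup\{(j,i)\mid i\in S\}$ on $S+j$.

An injection $\nu:S\to A$ is \textit{closed} at $P_S$ if $U(P_i,\nu(i))\subseteq\nu(S)$ for all $i\in S$. A \textit{weight} on $S$ is a real-valued function $h$ of the envy graphs on $S$ that vanishes on every graph with a directed cycle. Its \textit{total} at $P_S$ is
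\[
Z_h(P_S)=\sum_{\nu\text{ closed at }P_S}h\big(E(P_S,\nu)\big).
\]
For $S=\emptyset$ there is one graph and one injection, so $Z_h=h(\emptyset)$. A function of $P_S$ is \textit{reducible} if it is a finite sum of functions, each of which is independent of the preference of at least one agent in $S$.

\begin{obs}\label{obs last}
Let $j\in S$.
\begin{enumerate}[(a)]
\item An injection $\nu:S\to A$ is closed with $j\in\Lambda(E(P_S,\nu))$ if and only if its restriction to $S-j$ is closed and $\nu(j)$ is the favorite object of $j$ in $A\setminus\nu(S-j)$.
\item Let $g$ be a weight on $S-j$. Put $g^j(E)=g(E-j)$ if $j\in\Lambda(E)$, and $g^j(E)=0$ otherwise. Then $g^j$ is a weight on $S$, and $Z_{g^j}(P_S)=Z_g(P_{S-j})$.
\end{enumerate}
\end{obs}

\begin{proof}
Both conditions in (a) say that $U(P_i,\nu(i))\subseteq\nu(S-j)$ for all $i\in S$. For (b), an unenvied agent lies on no cycle, so $g^j$ is a weight. By (a), the closed injections on $S$ at which $j$ is unenvied correspond bijectively, by restriction, to the closed injections on $S-j$.
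\end{proof}

\section{Proof of Theorem \ref{thm main}}\label{app main}

We first prove the identity that splits the weight of a graph according to who chose last.

\begin{lemma}\label{lem key}
Let $1\le|S|\le m$, and let $h$ be a weight on $S$ whose total is reducible. Then, for every envy graph $E$ on $S$,
\begin{equation}\label{eq split}
h(E)=\sum_{j\in\Lambda(E)}h\big((E-j)\oplus j\big).
\end{equation}
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem key}}]
Let $d(E)$ be the left side of \eqref{eq split} minus the right side. By Observation \ref{obs last}(b), applied to the weights $h(\,\cdot\oplus j)$, the function $d$ is a weight and $Z_d$ is reducible. If $E$ is acyclic and $j$ is last in $E$, then $\Lambda(E)=\{j\}$ and $(E-j)\oplus j=E$. So $d$ vanishes on every graph that has a last agent.

Suppose $d\neq0$. Among the graphs on which $d$ is nonzero, fix one, $E$, with the most arcs. Then $E$ is acyclic and has no last agent.

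Write $i\Rightarrow j$ if $i\ne j$ and $(i,j)\notin E$. Since nobody is last, every agent has an outgoing $\Rightarrow$-arc. Let $K$ be a strongly connected component of the digraph $\Rightarrow$ that no $\Rightarrow$-arc leaves. Then $|K|\ge2$, and every member of $K$ envies every agent in $S\setminus K$. As $E$ is acyclic, nobody in $S\setminus K$ envies a member of $K$. Hence every member of $K$ can be reached from every agent along $\Rightarrow$-arcs.

Let $C=(i_1,\dots,i_c)$ be a $\Rightarrow$-cycle of distinct agents in $K$. Let $\gamma$ be the permutation of $S$ that maps each agent of $C$ to her successor and fixes the other agents. Define
\[
E^C=\{(i,j)\mid (i,\gamma(j))\in E\}.
\]
This is the envy graph obtained when each agent $j$ takes over the object of $\gamma(j)$ and everybody goes on envying the same objects. It has no loops, and it has as many arcs as $E$.

\begin{claim}\label{claim sign}
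For every such cycle, $d(E^C)=(-1)^{c-1}d(E)$. In particular, $E^C$ is acyclic.
\end{claim}

\begin{proof}[\textbf{Proof of Claim \ref{claim sign}}]
For $i\in C$, let $s(i)=\gamma(i)$. For $i\notin C$, let $s(i)$ be the next agent on a shortest $\Rightarrow$-path from $i$ to $C$. Then $i\Rightarrow s(i)$ for all $i$, and $C$ is the only cycle of the map $s$.

Choose distinct objects $b_i$, $i\in S$, and let $B$ be the set of them. Let $P_i^0$ rank the objects $\{b_j\mid(i,j)\in E\}$ first, then $b_i$, then $b_{s(i)}$, then the rest of $B$, and then $A\setminus B$. Let $P_i^1$ be $P_i^0$ with $b_i$ and $b_{s(i)}$ swapped. For $\varepsilon\in\{0,1\}^S$, put $P^\varepsilon=(P_i^{\varepsilon_i})_{i\in S}$ and $|\varepsilon|=\sum_i\varepsilon_i$.

At every $P^\varepsilon$, the closed injections are exactly the bijections from $S$ to $B$. The alternating sum over $\varepsilon$ of a function that ignores some $\varepsilon_i$ is zero. Since $Z_d$ is reducible, it follows that
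\begin{equation}\label{eq alt}
0=\sum_{\varepsilon}(-1)^{|\varepsilon|}Z_d(P^\varepsilon)
=\sum_{\substack{\nu:S\to B\\ \text{bijective}}}\ \sum_{\varepsilon}(-1)^{|\varepsilon|}\,d\big(E(P^\varepsilon,\nu)\big).
\end{equation}

If $\nu(i)\notin\{b_i,b_{s(i)}\}$ for some $i$, then $E(P^\varepsilon,\nu)$ does not depend on $\varepsilon_i$, and the inner sum is zero. For any other bijection $\nu$, the map $s$ permutes the set $\{i\mid\nu(i)\ne b_i\}$. That set is therefore empty or equal to $C$, which leaves two bijections.
\begin{enumerate}[(i)]
\item $\nu(i)=b_i$ for all $i$. The envy graph is $E$ when $\varepsilon=0$, and it has more arcs than $E$ for every other $\varepsilon$.
\item $\nu(i)=b_{\gamma(i)}$ for all $i$. The envy graph is $E^C$ when $\varepsilon$ is the indicator of $C$, and it has more arcs than $E$ for every other $\varepsilon$.
\end{enumerate}
By the choice of $E$, the weight $d$ vanishes on graphs with more arcs than $E$. So \eqref{eq alt} reads $d(E)+(-1)^cd(E^C)=0$. Finally, $d(E^C)\ne0$ implies that $E^C$ is acyclic.
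\end{proof}

For $k\in K$, let $I(k)$ be the set of agents who envy $k$ in $E$. Note that $I(k)\subseteq K-k$.

\begin{claim}\label{claim nested}
For distinct $k,l\in K$, one of $I(k)$ and $I(l)$ is a proper subset of the other.
\end{claim}

\begin{proof}[\textbf{Proof of Claim \ref{claim nested}}]
Suppose first that $I(k)=I(l)$. Then neither of $k$ and $l$ envies the other, so $C=(k,l)$ is a $\Rightarrow$-cycle, and $E^C=E$. Claim \ref{claim sign} gives $d(E)=-d(E)$, a contradiction.

Suppose next that there are $i\in I(k)\setminus I(l)$ and $j\in I(l)\setminus I(k)$. Then $i,j\in K$, $i\neq j$, $i\ne k$, and $j\ne l$. It suffices to find a $\Rightarrow$-cycle $C$ in $K$ with $\gamma(i)=l$ and $\gamma(j)=k$. For such a cycle $E^C$ contains both $(i,j)$ and $(j,i)$, contrary to Claim \ref{claim sign}. We cannot have both $i=l$ and $j=k$, because $E$ is acyclic. Three cases remain.
\begin{enumerate}[(i)]
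\item Suppose $i=l$ and $j\ne k$. Then $j\Rightarrow k$ because $j\notin I(k)$. Also $k\Rightarrow j$, because $E$ is acyclic and contains $(j,i)$ and $(i,k)$. Take $C=(j,k)$.
\item Suppose $j=k$ and $i\neq l$. Symmetrically, take $C=(i,l)$.
\item Suppose $i,j,k,l$ are distinct. Then $i\Rightarrow l$ and $j\Rightarrow k$ by the choice of $i$ and $j$. Also $l\Rightarrow j$ and $k\Rightarrow i$, because $E$ is acyclic and contains $(j,l)$ and $(i,k)$. Take $C=(i,l,j,k)$.\qedhere
\end{enumerate}
\end{proof}

By Claim \ref{claim nested}, the sets $I(k)$, $k\in K$, form a strict chain of $|K|$ proper subsets of $K$. Their sizes are thus $0,1,\dots,|K|-1$. The agent in the set of size one belongs to $|K|-1$ of these sets, so she envies all other members of $K$. Being in $K$, she also envies everybody in $S\setminus K$. She is therefore last in $E$, a contradiction. Hence $d=0$.
\end{proof}

\begin{proof}[\textbf{Completion of the proof of Theorem \ref{thm main}}]
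\textbf{\textit{(If part)}} The three axioms are preserved by mixing, so consider a single envy-adapted dictatorship. Each of its outcomes is that of a serial dictatorship, and hence is Pareto efficient. It is neutral because renaming the objects does not change envy graphs. Suppose it selects $\mu$ at $P$, and that $U(P'_i,\mu(i))=U(P_i,\mu(i))$ for all $i$. By induction on the steps, the same agents are called at $P'$, make the same choices, and generate the same envy graphs. So the rule is pairwise responsive.\medskip

\noindent\textbf{\textit{(Only-if part)}} Let $\varphi$ satisfy the three axioms, and recall that $r=\min\{n,m\}$.\medskip

\noindent\textbf{\textit{Step 1: weights on sets of size $r$.}} Let $|S|=r$. Consider the pairs $(P,\mu)$ such that $\mu$ gives objects exactly to the agents in $S$ and $\mu|_S$ is closed at $P_S$. Every envy graph on $S$ arises from such a pair.

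Suppose two such pairs $(P,\mu)$ and $(P',\mu')$ have the same envy graph on $S$. Choose a permutation $\rho$ of $A$ with $\rho\mu=\mu'$. Then $U((\rho P)_i,\mu'(i))=U(P'_i,\mu'(i))$ for all $i$. For $i\in S$ this follows from closedness, and for $i\notin S$ both sets equal $A$. Neutrality and pairwise responsiveness now give $\varphi_\mu(P)=\varphi_{\mu'}(P')$. We may therefore define
\[
h_S\big(E(P_S,\mu|_S)\big)=\varphi_\mu(P).
\]

A Pareto efficient allocation gives objects to exactly $r$ agents, and its restriction to them is closed and has an acyclic envy graph. So, by ex post efficiency, each $h_S$ is a nonnegative weight, and the identity
\begin{equation}\label{eq total}
\sum_{S:\,|S|=t}Z_{h_S}(P_S)=1\quad\text{for all }P
\end{equation}
holds for $t=r$.\medskip

\noindent\textbf{\textit{Step 2: weights on smaller sets.}} For $|S|<r$, define nonnegative weights recursively by
\begin{equation}\label{eq out}
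h_S(E)=\sum_{j\notin S}h_{S+j}(E\oplus j).
\end{equation}
Suppose \eqref{eq total} holds for some $t\ge1$, and let $|S|=t$. Fix the preferences of the agents outside $S$. By \eqref{eq total}, $Z_{h_S}$ equals one minus the sum of the totals of the other sets of size $t$. Each of those sets omits an agent of $S$, so $Z_{h_S}$ is reducible. Lemma \ref{lem key} gives
\begin{equation}\label{eq in}
h_S(E)=\sum_{j\in\Lambda(E)}h_S\big((E-j)\oplus j\big).
\end{equation}
By Observation \ref{obs last}(b),
\[
Z_{h_S}(P_S)=\sum_{j\in S}Z_{h_S(\,\cdot\,\oplus j)}(P_{S-j}).
\]
Summing over all $S$ of size $t$ and using \eqref{eq out}, we obtain \eqref{eq total} for $t-1$. By downward induction, \eqref{eq in} holds whenever $1\le|S|\le r$, and $h_\emptyset(\emptyset)=1$.\medskip

\noindent\textbf{\textit{Step 3: the lottery.}} Draw the values of a calling function $\sigma$ independently, with
\[
\Pr[\sigma(S,E)=j]=\frac{h_{S+j}(E\oplus j)}{h_S(E)}\qquad(j\notin S)
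\]
when $h_S(E)>0$, and arbitrarily otherwise. By \eqref{eq out} and nonnegativity, these are probability distributions, and in both cases
\begin{equation}\label{eq product}
h_S(E)\Pr[\sigma(S,E)=j]=h_{S+j}(E\oplus j).
\end{equation}

Fix $P$. For $|S|\le r$ and an injection $\nu:S\to A$, let $p(S,\nu)$ be the probability that the first $|S|$ dictators are the members of $S$ and that their choices are given by $\nu$. We claim that $p(S,\nu)=h_S(E(P_S,\nu))$ if $\nu$ is closed, and $p(S,\nu)=0$ otherwise.

This holds for $S=\emptyset$. Let $S\neq\emptyset$, assume the claim for smaller sets, and write $E=E(P_S,\nu)$. Split the event according to the agent $j\in S$ who chooses at step $|S|$. The earlier steps use $\sigma$ only at sets of size less than $|S|-1$. So the part belonging to $j$ has probability
\[
p(S-j,\nu|_{S-j})\,\Pr[\sigma(S-j,E-j)=j]
\]
if $\nu(j)$ is her favorite object in $A\setminus\nu(S-j)$, and probability zero otherwise. By the induction hypothesis, Observation \ref{obs last}(a), and \eqref{eq product}, this probability is $h_S((E-j)\oplus j)$ if $\nu$ is closed and $j\in\Lambda(E)$, and zero otherwise. Summing over $j$ and using \eqref{eq in} proves the claim.

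For $|S|=r$, the claim and Step 1 show that the lottery selects each allocation $\mu$ with probability $\varphi_\mu(P)$. The last assertion of the theorem follows from Remark \ref{rem simple}.
\end{proof}

\section{Proofs of Observation \ref{obs first} and Proposition \ref{prop outside}}\label{app outside}

\begin{proof}[\textbf{Proof of Observation \ref{obs first}}]
Take an SOSP mechanism for $f$. Since $f$ is not constant, there is a first node with at least two outgoing edges, and every profile passes through it. Let it belong to agent $i$. For each outgoing edge $e$, let $O_e$ be the set of assignments that $i$ can receive after $e$. These sets cover $\Omega$. By SOSP, if $P_i$ lies on $e$, then $x\,R_i\,z$ for all $x\in O_e$ and all $z\in O_{e'}$ with $e'\ne e$.

Suppose $|O_e|\ge2$ for some $e$. Then there are distinct options $x,y,z$ such that $x,y\in O_e$ and $z\in O_{e'}$ for some $e'\ne e$. Indeed, if $O_e\ne\Omega$, take $z\in\Omega\setminus O_e$. If $O_e=\Omega$, take any $z$ that can follow another edge, and any two other options $x$ and $y$ in $\Omega$.

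A preference that begins with $xzy$ cannot lie on $e$. Every assignment after its edge must then be at least as good as $x$, so that edge has the set $\{x\}$. Likewise, some edge other than $e$ has the set $\{y\}$. A preference on $e$ must now satisfy both $y\,R_i\,x$ and $x\,R_i\,y$, which is impossible.

So every $O_e$ is a singleton. As these sets cover $\Omega$, agent $i$ always receives her top option.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop outside}}]
Let $A=\{a,b\}$. Under $f$, the agents take their favorite remaining options in the order
\[
\begin{cases}
(2,1,3)&\text{if }\tau(P_2)\ne a,\\
(2,3,1)&\text{if }\tau(P_2)=a\text{ and }b\,P_3\,a_0,\\
(1,2,3)&\text{if }\tau(P_2)=a\text{ and }a_0\,P_3\,b.
\end{cases}
\]
Each outcome is that of a serial dictatorship, so $f$ is Pareto efficient. We check strategy-proofness and non-bossiness agent by agent.
\begin{enumerate}[(i)]
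\item Agent $1$ cannot affect the order, so she faces a serial dictatorship.
\item If $\tau(P_2)\ne a$, the same is true of agent $3$. If $\tau(P_2)=a$, she receives her reported favorite of $b$ and $a_0$, and the allocation depends on her report only through this choice.
\item Agent $2$ receives her reported top option, and her report matters only through it, except when $\tau(P_1)=\tau(P_2)=a$ and $a_0\,P_3\,b$. In that case no report gives her $a$. She receives her favorite of $b$ and $a_0$, and the allocation is the same as if she had ranked that option first.
\end{enumerate}
Hence $f$ is group strategy-proof.

Let everybody rank $a\,b\,a_0$ at $P$. Let $P'$ be the same, except that agent $3$ ranks $a\,a_0\,b$. Under $f$, object $a$ goes to agent $2$ at $P$ and to agent $1$ at $P'$. With the names $a$ and $b$ interchanged in the rule, it goes to agent $2$ at both profiles. So under $\bar f$, agent $1$ receives $a$ with probability $0$ at $P$ and $1/2$ at $P'$.

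Suppose $\bar f$ is a lottery over SOSP-implementable rules. Each rule that has positive probability is Pareto efficient, so it gives each agent each of the three options at some profile. By Observation \ref{obs first}, it gives $a$ to the same agent at $P$ and $P'$. The two probabilities would then be equal, a contradiction.
\end{proof}

\section{Proof of Theorem \ref{thm pool}}\label{app pool}

Fix a profile in the unrestricted domain, which contains the restricted one. A distribution that is exchangeable within categories is unchanged if the drawn priorities are then shuffled uniformly within each category. So it suffices to treat the uniform shuffle of one fixed priority structure.

Call the $m$ priority rankings \textit{tickets}, and regard them as distinct even if some rankings coincide. A \textit{market} $M$ consists of a set $N'$ of agents and, for each category $c$, a set $A'_c\subseteq A_c$ and a set $L_c$ of tickets with $|L_c|=|A'_c|$. We compare two distributions over the allocations of $M$, with independent draws across categories.
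\begin{enumerate}[(i)]
\item For $t(M)$, attach the tickets to the objects by a uniformly random bijection $\beta$ with $\beta(A'_c)=L_c$ for all $c$, and run the FPTTC procedure.
\item For $q(M)$, put each $L_c$ in a uniformly random queue, and run the pooled procedure.
\end{enumerate}

In either procedure, a \textit{move} is the removal of one agent who prefers $a_0$ to all remaining objects, or the execution of one cycle. A cycle uses up one ticket for each object it assigns. This is the attached ticket in (i), and the head of the queue of the object's category in (ii).

\begin{obs}\label{obs order}
In either procedure, the final allocation does not depend on the order in which available moves are made.
\end{obs}

\begin{proof}
Two distinct available moves involve disjoint agents, objects, and tickets. In (ii) this holds because a category has a single owner, who lies on at most one cycle. Each move thus remains available after the other, and the two orders lead to the same situation. The claim follows by induction on the number of agents.
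\end{proof}

\begin{proof}[\textbf{Completion of the proof of Theorem \ref{thm pool}}]
We show that $t(M)=q(M)$ by induction on $|N'|$. The case $N'=\emptyset$ is trivial. If some agent prefers $a_0$ to all objects of $M$, remove her first in both procedures and apply the induction hypothesis. So assume that each agent $i$ has a favorite object $x_i$ in $M$ that she prefers to $a_0$. Then at least one cycle is present at the start, in both procedures and for every draw.

Let $o(\ell)$ be the agent of $N'$ whom ticket $\ell$ ranks highest. For a set $L$ of tickets, let $X_L=\{x_{o(\ell)}\mid\ell\in L\}$. Call a nonempty set $L$ \textit{balanced} if $|X_L\cap A'_c|=|L\cap L_c|$ for every $c$. In that case the objects $x_{o(\ell)}$, $\ell\in L$, are distinct, and so are the agents $o(\ell)$. Removing these agents, objects, and tickets leaves a market $M-L$. Let $u_L$ be the distribution that gives each of these agents her favorite object and allocates $M-L$ according to $t(M-L)$. By the induction hypothesis, $t(M-L)=q(M-L)$.

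Consider procedure (i). Given $\beta$, the nonempty families of initial cycles correspond bijectively, through the tickets they use, to the balanced sets $L$ with $\beta(X_L)=L$. The size of the family is the number $\kappa(\beta,L)$ of cycles of the permutation $\ell\mapsto\beta(x_{o(\ell)})$ of $L$.

The sum of $(-1)^{|F|-1}$ over the nonempty subsets $F$ of a nonempty finite set is $1$. By Observation \ref{obs order}, any family of initial cycles may be executed first. Moreover, given the restriction of $\beta$ to $X_L$, the rest of $\beta$ is uniformly random. Therefore
\begin{equation}\label{eq rec}
t(M)=\sum_{L\text{ balanced}}w_L\,u_L,\qquad
w_L=\mathbb{E}\Big[(-1)^{\kappa(\beta,L)-1}\,\mathbf{1}\{\beta(X_L)=L\}\Big].
\end{equation}

Suppose $X_L$ contains two objects of one category. Interchanging their tickets preserves the event $\beta(X_L)=L$ and the probability of $\beta$. It composes the permutation of $L$ with a transposition, and so changes the parity of $\kappa(\beta,L)$. Hence $w_L=0$.

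Otherwise $L$ has at most one ticket in each category, and we call it \textit{thin}. The condition $\beta(X_L)=L$ then determines $\beta$ on $X_L$. The permutation of $L$ sends $\ell$ to the ticket of $L$ in the category of $x_{o(\ell)}$. Writing $\kappa(L)$ for its number of cycles, we get
\begin{equation}\label{eq coef}
w_L=(-1)^{\kappa(L)-1}\prod_{c:\,L\cap L_c\ne\emptyset}\frac1{|L_c|}.
\end{equation}

Now consider procedure (ii). The nonempty families of initial cycles correspond bijectively to the thin balanced sets $L$ whose tickets all head their queues, and the family of $L$ has $\kappa(L)$ cycles. The probability that these tickets head their queues is the product in \eqref{eq coef}. Given this event, the queues of $M-L$ are independent and uniformly random. The same alternating sum therefore gives $q(M)=\sum w_L\,u_L$, where the sum is over the thin balanced sets and $w_L$ is as in \eqref{eq coef}. By \eqref{eq rec}, $q(M)=t(M)$.
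\end{proof}

\section{Proof of Theorem \ref{thm categories}}\label{app categories}

\textbf{\textit{(If parts)}} By Theorem \ref{thm pool}, it suffices to implement each pooled rule $Q^\succ$. By Observation \ref{obs order}, we may make its moves one at a time in any order. When no objects remain, the remaining agents receive $a_0$.

Suppose $k=1$. At each step one agent owns all remaining objects. Call her, and give her the remaining option that she names as her favorite. This is a move of the pooled procedure, and the resulting mechanism is simple and OSP.

Suppose $k=2$. We use the familiar take-or-pass construction for two owners \citep{troyan,mr22a}. The mechanism runs in rounds. At the start of a round at most one agent is \textit{waiting}, and she is an owner. If there is only one owner, she takes her favorite remaining option and the round ends. Otherwise there are two owners $i$ and $j$, each owning the remaining objects of one category. Label them so that $i$ is the waiting agent if there is one, and let $B$ be the set of objects that $i$ owns.
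\begin{enumerate}[(i)]
\item If the favorite remaining option of $i$ lies in $B\cup\{a_0\}$, she takes it and the round ends. Otherwise she passes.
\item After a pass, $j$ takes her favorite remaining option.
\item If $j$ took an object of $B$, then $i$ takes her favorite remaining object. It lies in the category of $j$, and it was also her favorite at the start of the round. If $j$ took anything else, then $i$ is waiting in the next round, and she still owns all of $B$.
\end{enumerate}
Each round carries out one move of the pooled procedure, so the mechanism implements $Q^\succ$.

An agent who truthfully takes an option gets the best one that remains, so no deviation can give her more. Consider an agent $i$ who truthfully passes. Any other action at that node gives her an element of $B\cup\{a_0\}$. Whatever the others do, all of $B$ is still available at the start of the round in which she leaves, and she receives her favorite among the options available at that time. This is at least as good as every element of $B\cup\{a_0\}$. Hence the mechanism is OSP.\medskip

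\noindent\textbf{\textit{(Only-if parts)}} Let $n,m\ge3$. Give all objects of $A_c$ the same priority ranking, with agent $\min\{c,3\}$ at the top. The distribution $\pi$ concentrated on this structure $\succ$ is exchangeable within categories. Since $T^\pi=T^\succ$ is deterministic, every rule that has positive probability in a lottery representing it equals $T^\succ$.

There are $\min\{k,3\}$ owners at the first step. If $k\ge2$, then by Theorem \ref{thm known}(b) the rule $T^\succ$ is not SOSP-implementable on $\mathbb{L}^n(A)$, and hence not on the unrestricted domain. It is then not simply strategy-proof either. If $k\ge3$, then by Theorem \ref{thm known}(a) it is not OSP-implementable on either domain. \hfill$\square$

\end{appendices}

\end{document}
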